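# On the number of linear systems needed by deterministic methods for bilaterally control constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set, projected Newton and interior point methods for linear-quadratic control problems with two-sided control bounds all solve state–adjoint systems coupled by a pointwise weight. We determine, up to a logarithm, how many such systems a deterministic method needs if it has no other access to the control-to-state operator. The worst case is taken over all operators whose adjoint maps into $L^\infty$ with a given bound, and over all control costs $\alpha\ge0$. For accuracy $\varepsilon$ in the objective and $l\le\infty$ control unknowns, the number is $\min\{\varepsilon^{-1/5},\sqrt l\}$. The upper bound for $l=\infty$ comes from a new primal-dual algorithm. For elliptic Neumann boundary control in at most three dimensions, its error after $k$ systems is $O(k^{-5}\log^2k)$, uniformly in $\alpha$ and without strict complementarity. The lower bound shows that the $\sqrt l$ iteration count of interior point methods is optimal in this model up to a logarithm. If only an $L^2$ bound on the operator is assumed, we find the exact optimal linear rate.

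## 1. Introduction

We are concerned with the cost of solving

$$\text{minimize}\quad \frac12\int_\Omega(y-z_d)^2dx+\frac\alpha2\int_{\Gamma_1}(u-u_d)^2ds, \tag{1.1a}$$

$$\text{subject to}\quad-\Delta y+cy=g\ \text{in }\Omega,\qquad \partial_ny=u\ \text{on }\Gamma_1,\qquad y=0\ \text{on }\Gamma_2, \tag{1.1b}$$

$$\text{and}\quad a\le u\le b\ \text{a.e. on }\Gamma_1. \tag{1.1c}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded Lipschitz domain, and $\Gamma_2=\partial\Omega\setminus\Gamma_1$ is closed and has positive measure. The data satisfy $0\le c\in L^\infty(\Omega)$, $g,z_d\in L^2(\Omega)$, $a,b,u_d\in L^\infty(\Gamma_1)$, $a<b$ a.e., and $\alpha\ge0$.

Hintermüller [10] extended the primal-dual active set strategy of [3] to (1.1). He proved global convergence when $\alpha$ is large relative to the solution operator and a further condition holds along the iterates. He also weighed the method against projection and interior point methods, with regard to degeneracy and to their meaning in function space.

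These competitors share their expensive step. After $g$ has been absorbed into $z_d$, each of them chooses functions $w\ge0$, $v$, $\zeta$ and solves

$$\begin{aligned}-\Delta y+cy&=0\ \text{in }\Omega,&\partial_ny&=v+wp\ \text{on }\Gamma_1,&y&=0\ \text{on }\Gamma_2,\\-\Delta p+cp&=\zeta-y\ \text{in }\Omega,&\partial_np&=0\ \text{on }\Gamma_1,&p&=0\ \text{on }\Gamma_2.\end{aligned} \tag{1.2}$$

The active set method takes $w=1/\alpha$ on the inactive set and $w=0$ elsewhere. Interior point methods take intermediate weights, splitting methods take constant weights, and gradient methods take $w=0$. We ask how many systems (1.2) are needed when they are chosen in the best possible way.

Two properties of the control-to-state operator $S$ enter the parameter conditions of [10]. One is its $L^2$ norm. The other, needed there to control jumps from one bound past the other, is that $S^*$ maps into $L^\infty$. We answer the question for both classes of operators.

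1. Let $N(\varepsilon,l)$ be the number of systems that the best deterministic method needs for accuracy $\varepsilon\le\frac12$. The worst case is over all normalized problems with $l\le\infty$ unknowns and $\|S^*\xi\|_\infty\le|\xi|$; see §2. With absolute constants $c_0,K>0$,
$$c_0\min\{\varepsilon^{-1/5},\sqrt l\}-1\le N(\varepsilon,l)\le K\min\Big\{\varepsilon^{-1/5}\log^{2/5}\frac1\varepsilon,\ \sqrt l\,\log\frac l\varepsilon\Big\} \tag{1.3}$$
(Theorem 6.1). The first upper bound applies to (1.1) for every $\alpha\ge0$ (Corollary 4.6).

2. On the same class with $l=\infty$, deterministic methods restricted to $w=0$ need at least of order $\varepsilon^{-1/3}$ systems (Proposition 5.4). Thus weighted systems are strictly more powerful than gradients in a global sense.

3. If only $\|S\|\le C$ is known and $\alpha>0$, the best deterministic linear rate in function space is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=1+C^2/\alpha$ (Theorem 7.1). This is of the order attained by accelerated gradient methods.

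Only linear systems are counted. Our algorithm also performs pointwise operations and convex minimizations over spans of stored vectors, and these involve no differential equation. The lower bounds concern the whole operator class. They do not exclude faster methods that exploit the particular structure of (1.1), inspect matrix entries, or use randomization, as in [15].

Earlier work on active set methods gives local superlinear convergence [11] and local mesh independence [12]. Globalizations valid for all $\alpha>0$ are given in [13, 24], and interior point methods in function space are analyzed in [23]. Mesh-dependent iteration counts for obstacle-type problems are studied in [19]. The standard bound that is uniform in $\alpha$ and $l$ is $O(\varepsilon^{-1/2})$, for accelerated gradient projection [2, 17]. Applying the ball acceleration of [4] to a smoothed dual problem leads to the exponent $1/3$.

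The lower bounds for interior point methods in [1, 8, 21] concern prescribed search directions or neighborhoods of a central path. We know of no earlier bound that allows arbitrary weights and right-hand sides.

Several of our tools are borrowed. Acceleration by subspace minimization, and the construction of an operator against a given method, go back to Nemirovsky and Yudin [16]. The hyperbolic cosine potential is from [20], and its second-order correction is from [5]. Exponential weights were combined with weighted least squares in [6]. Our hard problems contain the tridiagonal example of [17], split into decoupled pairs in the spirit of [25], and we use the row reweighting of [7]. There are two new ingredients. Galerkin orthogonality is used to force *pointwise* cancellation among adjoint states. In the lower bound, a chain is built whose links are invisible to weighted solves and are closed only by the constraints.

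Section 2 fixes the setting. The algorithm is stated in §3 and analyzed in §4. Section 5 contains the lower bounds, and §6 completes the finite-dimensional picture. Operators without smoothing are treated in §7.

## 2. Preliminaries

Let $X$ be a probability space, and let $Y$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Integrals are over $X$. Given a bounded linear operator $S:L^2(X)\to Y$, a vector $z\in Y$, and $\alpha,f\in L^\infty(X)$ with $\alpha\ge0$, we consider

$$\text{minimize}\quad J(u)=\frac12|Su-z|^2+\int h(u),\qquad h(u)=\begin{cases}\frac\alpha2u^2-fu,&|u|\le1,\\+\infty,&|u|>1.\end{cases} \tag{2.1}$$

The minimal value is $J^*$. Except in §7 we assume

$$\|S^*\xi\|_\infty\le|\xi|\quad\text{for all }\xi\in Y,\qquad\text{equivalently}\qquad|Su|\le\|u\|_{L^1}\quad\text{for all }u. \tag{2.2}$$

**DEFINITION 2.1.** A *call* specifies $0\le w\in L^\infty(X)$, $v\in L^2(X)$ and $\zeta\in Y$. It returns the solution $(u,\xi,p)$ of

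$$u=v+wp,\qquad\xi=\zeta-Su,\qquad p=S^*\xi. \tag{2.3}$$

A *deterministic method with $k$ calls* knows $X,Y,z,\alpha,f$. It chooses each call as an arbitrary function of these data and the earlier answers. Finally it chooses, in the same way, an output $\hat u$ with $|\hat u|\le1$.

The answer to a call is unique, since $\xi=(I+SwS^*)^{-1}(\zeta-Sv)$.

Problem (1.1) has the form (2.1), (2.2). Let $S_0:L^2(\Gamma_1)\to L^2(\Omega)$ be its control-to-state operator for $g=0$. Since $d\le3$, the adjoint equation with right-hand side in $L^2(\Omega)$ has a bounded solution [22]. Hence there is a constant $C_\infty$ with

$$\|S_0^*\xi\|_{L^\infty(\Gamma_1)}\le C_\infty\|\xi\|_{L^2(\Omega)}.$$

Put $r=(b-a)/2$, $u_m=(a+b)/2$ and $R=\int_{\Gamma_1}r\,ds$. Give $X=\Gamma_1$ the measure $r\,ds/R$, write the control as $u_m+ru$, and divide the objective by $(C_\infty R)^2$. Up to an additive constant we obtain (2.1) with $Su=S_0(ru)/(C_\infty R)$, which satisfies (2.2). The coefficients in $h$ are $\alpha r/(C_\infty^2R)$ and $\alpha(u_d-u_m)/(C_\infty^2R)$. Computing $z$ takes one state solve, and a call is one system (1.2).

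We next introduce a measure of progress. Let $h^*$ be the pointwise convex conjugate of $h$, and put

$$\gamma(u,p)=h(u)+h^*(p)-up\ge0,$$

$$\Phi(u,\xi)=\frac12|Su-z|^2+\frac12|\xi|^2-(z,\xi)=\frac12|\xi-z+Su|^2-\int u\,S^*\xi. \tag{2.4}$$

The function $\gamma$ is convex in each argument. For *margins* $s,t\ge0$ define

$$H(u,s)=\tfrac12[h(u+s)+h(u-s)],\qquad H_*(p,t)=\tfrac12[h^*(p+t)+h^*(p-t)].$$

Both functions are jointly convex and nondecreasing in the margin. With $E(u,s,p,t)=H(u,s)+H_*(p,t)-up$ and $p=S^*\xi$, our merit function is

$$G(u,s,\xi,t)=\Phi(u,\xi)+\int[H(u,s)+H_*(p,t)]=\frac12|\xi-z+Su|^2+\int E(u,s,p,t). \tag{2.5}$$

For $s=t=0$ this is the duality gap. Consequently

$$J(u)-J^*\le G(u,s,\xi,t). \tag{2.6}$$

If $G$ is finite, then $|u|+s\le1$ a.e. In that case

$$\begin{aligned}E(u,s,p,t)&=\frac\alpha2s^2+\frac12\sum_\pm\gamma(u,p\pm t)\\&=\frac12\sum_\pm\gamma(u\pm s,p)+\frac12\sum_\pm\gamma(u,p\pm t)-\gamma(u,p),\end{aligned} \tag{2.7}$$

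and $E\ge\gamma(u,p)$. We call $(u,s,\xi,t)$ *$\mu$-centered* if $s,t$ are positive bounded functions with

$$st=\mu\quad\text{and}\quad G(u,s,\xi,t)\le32\mu.$$

Margins are supplied by the barrier $B(u)=-\log(1-u^2)$.

**LEMMA 2.2.** *Let $|u|<1$, $\mu>0$ and $q=h'(u)+\mu B'(u)$. Put*

$$s=\min\{1-|u|,\sqrt{\mu/\alpha}\},\qquad t=\mu/s, \tag{2.8}$$

*where $\sqrt{\mu/0}=\infty$. Then $E(u,s,q,t)\le2\mu$.*

*Proof.* By symmetry assume $u\ge0$. We have

$$\gamma(u,q\pm t)=\max_{-1-u\le d\le1-u}\Big[(\mu B'(u)\pm t)d-\frac\alpha2d^2\Big],\qquad B'(u)=\frac1{1-u}-\frac1{1+u}\ge0.$$

In this range $\mu B'(u)d\le\mu$. If $t=\sqrt{\alpha\mu}$, both maxima are therefore at most $3\mu/2$. If $t=\mu/(1-u)$, they are at most $2\mu$ and $\mu$, respectively. Since $\alpha s^2\le\mu$, the first line of (2.7) gives the claim. □

## 3. The algorithm

The algorithm proceeds in stages. A stage starts from a $\mu$-centered quadruple $(u_0,s_0,\xi_0,t_0)$ with $\mu\le1$ and produces a $\mu/2$-centered one. It uses the regularized integrand

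$$\tilde h(u)=h(u)+\mu B(u)+\frac{t_0}{44}(u-u_0)^2,$$

the pointwise inverse $U=(\tilde h')^{-1}:\mathbb R\to(-1,1)$, and the dual functional

$$F(\xi)=\frac12|\xi|^2-(z,\xi)+\int\tilde h^*(S^*\xi),\qquad\nabla F(\xi)=\xi-z+S\,U(S^*\xi).$$

The parameters of the stage are

$$A=\log(e/\mu),\qquad N=\big\lceil100(A^2/\mu)^{1/5}\big\rceil,\qquad\Lambda=(N/23)^2,\qquad\tau=\frac{22}{\Lambda\mu}. \tag{3.1}$$

We set $M=I+S(\tau s_0)S^*$ and $|\xi|_M^2=(M\xi,\xi)$. The projection onto $[-1,1]$ is denoted by $\pi$.

**Algorithm PD**

*Initialization.* Set $\mu=1$ and $\xi_0=z$. Solve $h'(u_0)+B'(u_0)=S^*z$ pointwise, and define $s_0,t_0$ by (2.8).

*While $32\mu>\varepsilon$, carry out the following stage.*

1. Set $V_1=\{0\}\subset Y$ and $P_0=Q_0=0$.

2. For $n=1,\dots,N$ compute
$$\begin{aligned}&\xi_n=\operatorname*{argmin}_{\xi_0+V_n}F,\qquad p_n=S^*\xi_n,\qquad u_n=U(p_n),\\&\nu_n=|M^{-1}r_n|_M,\qquad e_n=M^{-1}r_n/\nu_n,\qquad\text{where }r_n=\xi_n-z+Su_n,\\&P_n=P_{n-1}+S^*e_n,\qquad Q_n=Q_{n-1}+(S^*e_n)^2,\\&\omega_n=\exp(-Q_n/4)\sinh(P_n/2),\\&V_{n+1}=V_n+\operatorname{span}\{e_n,\ M^{-1}S\omega_n\}.\end{aligned}$$
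Define $s_n,t_n$ from $u_n$ by (2.8).

3. Put $\Sigma=\sum_{n=1}^N\nu_n^{-1}$. A bar denotes the average over $n=1,\dots,N$ with weights $\nu_n^{-1}/\Sigma$. Set
$$v_*=-s_0\,\pi(11\tau P_N/\Sigma).$$

4. Replace $\mu$ by $\mu/2$ and $(u_0,s_0,\xi_0,t_0)$ by
$$u^+=\tfrac{11}{12}\bar u+\tfrac1{12}(u_0+v_*),\qquad s^+=\tfrac{11}{12}\bar s,\qquad\xi^+=\tfrac{11}{12}\bar\xi+\tfrac1{12}\xi_0,\qquad t^+=\frac{\mu}{2s^+},$$
where the formula for $t^+$ uses the old value of $\mu$.

*Output:* $u_0$.

If some $\nu_n$ vanishes, we go directly to step 4, with all the weight on this index and with $v_*=0$.

Each pass through step 2 makes two calls with $w=\tau s_0$. The choice $(v,\zeta)=(-u_n,\xi_n-z)$ gives $M^{-1}r_n$, and $(v,\zeta)=(-\omega_n,0)$ gives $M^{-1}S\omega_n$. The calls also return the images of these vectors under $S^*$. Hence $\nu_n$ and the restriction of $F$ to $\xi_0+V_{n+1}$ are available without further calls.

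A stage therefore costs at most $2N$ calls, and the initialization costs one. The weight is fixed during a stage, so only $O(\log(1/\varepsilon))$ different system operators occur.

## 4. Convergence analysis

In the following four lemmas we fix a stage and assume that its input is $\mu$-centered. We write $p_0=S^*\xi_0$, $r_0=\xi_0-z+Su_0$ and $E_0=E(u_0,s_0,p_0,t_0)$. In Lemmas 4.1 and 4.2 no $\nu_n$ vanishes.

**LEMMA 4.1.** *We have $\Sigma\ge2\sqrt{N/\mu}$.*

*Proof.* Weak duality for the problem with integrand $\tilde h$ gives

$$F(\xi_0)-\inf F\le\frac12|r_0|^2+\int\big[\tilde h(u_0)+\tilde h^*(p_0)-u_0p_0\big].$$

The convex function $\tilde h-h$ lies above its tangent at $u_0$. The integrand is therefore at most $\gamma(u_0,p_0-\mu B'(u_0))$. Since $|\mu B'(u_0)|\le\mu/s_0=t_0$, convexity and (2.7) bound this by $2E_0$. Thus

$$F(\xi_0)-\inf F\le64\mu.$$

The map $U$ has Lipschitz constant at most $22/t_0=\Lambda\tau s_0$. As $\Lambda\ge1$, it follows that

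$$F(\xi+\eta)\le F(\xi)+(\nabla F(\xi),\eta)+\frac\Lambda2|\eta|_M^2.$$

Now $r_n=\nabla F(\xi_n)$, and $\xi_n-\nu_ne_n/\Lambda$ belongs to $\xi_0+V_{n+1}$. Hence the minimum of $F$ decreases by at least $\nu_n^2/(2\Lambda)$ when $V_n$ is replaced by $V_{n+1}$. Summation yields

$$\sum_{n=1}^N\nu_n^2\le128\Lambda\mu\le N^2\mu/4.$$

By Jensen's inequality, $\Sigma\ge N^{3/2}(\sum\nu_n^2)^{-1/2}\ge2\sqrt{N/\mu}$. □

The next lemma is the source of the exponent $1/5$. From (2.2) alone, a sum of $N$ orthonormal vectors only satisfies $|P_N|\le\sqrt N$. The second call in each pass makes $P_N$ of order one outside an exponentially small set.

**LEMMA 4.2.** *The vectors $e_1,\dots,e_N$ are $M$-orthonormal, and $\int\exp(|P_N|/2)\le3$.*

*Proof.* By the definition of $\xi_n$,

$$r_n\perp V_n. \tag{4.1}$$

For $i<n$ this gives $(Me_n,e_i)=(r_n,e_i)/\nu_n=0$, which proves orthonormality.

Put $x_n=S^*e_n$. For every $\beta\in\mathbb Q^N$, (2.2) implies

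$$\Big|\sum\beta_nx_n\Big|\le\Big|\sum\beta_ne_n\Big|_M=\Big(\sum\beta_n^2\Big)^{1/2}\quad\text{a.e.}$$

Therefore $Q_N=\sum x_n^2\le1$ a.e.

Let $\omega_0=0$. Since $M^{-1}S\omega_{n-1}\in V_n$, (4.1) also gives

$$\int\omega_{n-1}x_n=(M^{-1}S\omega_{n-1},r_n)/\nu_n=0.$$

We apply the inequality $\exp(y-y^2)\le1+y$, valid for $|y|\le\frac12$, with $y=\pm x_n/2$. It yields

$$\exp(-Q_n/4)\cosh(P_n/2)\le\exp(-Q_{n-1}/4)\cosh(P_{n-1}/2)+\tfrac12\omega_{n-1}x_n.$$

Integration and induction show that $\int\exp(-Q_N/4)\cosh(P_N/2)\le1$. Hence $\int\exp(|P_N|/2)\le2\exp(1/4)<3$. □

We can now remove most of the averaged residual by a control that fits into the old margin.

**LEMMA 4.3.** *We have $|v_*|\le s_0$, and $\rho=\bar r+Sv_*/11$ satisfies $|\rho|^2\le\mu$.*

*Proof.* If some $\nu_n$ vanishes, then $v_*=0$ and $\rho=0$. Otherwise put $\tilde e=\Sigma^{-1}\sum e_n$ and $y=11\tau P_N/\Sigma$. Then

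$$\bar r=M\tilde e=\tilde e+\tfrac1{11}S(s_0y),\qquad\rho=\tilde e+\tfrac1{11}S\big(s_0(y-\pi(y))\big).$$

Lemmas 4.1 and 4.2 give $|\tilde e|\le\sqrt N/\Sigma\le\sqrt\mu/2$. By (3.1) and Lemma 4.1,

$$\frac{11\tau}\Sigma\le\frac{64009}{N^{5/2}\sqrt\mu}\le\frac1A.$$

We use (2.2), $s_0\le1$, $A\ge1$ and the inequality $x_+\le\exp(x/2)$ to obtain

$$|\rho-\tilde e|\le\frac1{11A}\int(|P_N|-A)_+\le\frac3{11}\exp(-A/2)\le\frac{\sqrt\mu}2.\qquad\square$$

**LEMMA 4.4.** *The quadruple $(u^+,s^+,\xi^+,t^+)$ is $\mu/2$-centered.*

*Proof.* Since $p_n,\alpha,f,t_0$ are bounded, each $u_n$ stays away from $\pm1$. So the new margins are positive and bounded, and $s^+t^+=\mu/2$. It remains to bound $G^+=G(u^+,s^+,\xi^+,t^+)$.

Put $d_n=t_0(u_n-u_0)/2$ and $q_n=p_n-d_n/11$. Then $|d_n|\le t_0$ and $q_n=h'(u_n)+\mu B'(u_n)$. Lemma 2.2 gives

$$H(u_n,s_n)+H_*(q_n,t_n)\le u_nq_n+2\mu.$$

By the Cauchy–Schwarz inequality, $\bar s\,\bar t\ge\mu$, and hence $t^+\le\frac{11}{12}\bar t$. Moreover,

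$$p^+:=S^*\xi^+=\tfrac{11}{12}\bar q+\tfrac1{12}(p_0+\bar d).$$

Convexity and monotonicity of $H$ and $H_*$ now imply

$$H(u^+,s^+)+H_*(p^+,t^+)\le\tfrac{11}{12}\overline{uq}+2\mu+\tfrac1{12}\big[h(u_0+v_*)+h^*(p_0+\bar d)\big].$$

The bracket equals

$$\gamma(u_0+v_*,p_0)+\gamma(u_0,p_0+\bar d)-\gamma(u_0,p_0)+u_0p_0+v_*p_0+u_0\bar d.$$

Since $|v_*|\le s_0$ and $|\bar d|\le t_0$, the second line of (2.7) bounds the first three terms together by $2E_0+\gamma(u_0,p_0)\le3E_0$. We also have

$$11\,\overline{uq}+u_0\bar d=11\,\overline{up}-\overline{(u-u_0)d}\le11\,\overline{up}.$$

It follows that

$$H(u^+,s^+)+H_*(p^+,t^+)\le\tfrac{11}{12}\overline{up}+2\mu+\tfrac1{12}\big[3E_0+u_0p_0+v_*p_0\big]. \tag{4.2}$$

Next write $u^+=\frac{11}{12}(\bar u+v_*/11)+\frac1{12}u_0$. The function $\Phi$ is convex, and strongly convex in $\xi$. By (2.4),

$$\Phi(u^+,\xi^+)\le\frac{11}{12}\Big[\frac12|\rho|^2-\int\Big(\bar u+\frac{v_*}{11}\Big)\bar p-\frac1{24}|\bar\xi-\xi_0|^2\Big]+\frac1{12}\Big[\frac12|r_0|^2-\int u_0p_0\Big]. \tag{4.3}$$

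Finally, $Su_n=r_n-\xi_n+z$, and $r_n\perp\xi_n-\xi_0$ by (4.1). Therefore

$$\int(\overline{up}-\bar u\bar p)=\overline{(r_n,\xi_n-\bar\xi)}-\overline{|\xi_n-\bar\xi|^2}\le(\bar r,\xi_0-\bar\xi). \tag{4.4}$$

We integrate (4.2), add (4.3), and insert (4.4). This gives

$$G^+\le\frac14G(u_0,s_0,\xi_0,t_0)+2\mu+\frac{11}{12}\Big[\frac12|\rho|^2+(\rho,\xi_0-\bar\xi)-\frac1{24}|\bar\xi-\xi_0|^2\Big].$$

The last bracket is at most $\frac{13}2|\rho|^2$. Lemma 4.3 yields $G^+\le8\mu+2\mu+6\mu=32(\mu/2)$. □

From here on, $K$ denotes an absolute constant that may change between statements.

**THEOREM 4.5.** *Assume (2.2) and let $0<\varepsilon\le\frac12$. Algorithm PD returns a feasible control $u$ with $J(u)-J^*\le\varepsilon$ after at most*

$$K\varepsilon^{-1/5}\log^{2/5}(1/\varepsilon)$$

*calls. In particular, the count does not depend on $X,Y,S,z,\alpha$ or $f$.*

*Proof.* At initialization, $|\xi_0-z+Su_0|\le1$. Lemma 2.2 then gives $G\le5/2$, so the first quadruple is $1$-centered. Lemma 4.4 and (2.6) prove the error bound.

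The stages have $\mu=2^{-j}>\varepsilon/32$. Each costs at most $K\mu^{-1/5}\log^{2/5}(1/\varepsilon)$ calls, and these bounds form a geometric sum. □

**COROLLARY 4.6.** *Apply Algorithm PD, without its stopping test, to (1.1) with any $\alpha\ge0$. Let $u$ be the control of the current quadruple after $k\ge2$ systems (1.2), and let $y$ be its state. Then the error in the objective, and also*

$$\frac12\|y-y^*\|_{L^2(\Omega)}^2+\frac\alpha2\|u-u^*\|_{L^2(\Gamma_1)}^2,$$

*is at most $K\,C_\infty^2\,\|b-a\|_{L^1(\Gamma_1)}^2\,k^{-5}\log^2k$.*

*Proof.* The stages do not depend on $\varepsilon$. Invert the bound of Theorem 4.5 and undo the scaling of §2. The displayed quantity is bounded by the error in the objective because of the variational inequality at the optimal pair $(y^*,u^*)$. □

## 5. Lower bounds

Let $X_l$ consist of $l$ points of equal measure, and let $X_\infty=[0,1]$. We take $Y=\ell^2$. On $\mathbb R^m$ we use the Euclidean product $\langle\cdot,\cdot\rangle$, the norm $\|\cdot\|_2$, the unit vectors $\mathbf e_i$, and the vector $\mathbf 1$ of ones. Products of vectors are componentwise.

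The hard operator is built from vectors that are close to unit vectors and satisfy many orthogonality conditions exactly.

**LEMMA 5.1.** *Let $I$ be a finite set and $W\subset\mathbb R^I$ a subspace. Let $\delta>0$ and $|I|>\dim W/\delta$. Then there are $i\in I$ and $c\in\mathbb R^I$ such that*

$$\mathbf e_i-c\perp W,\qquad\|c\|_\infty\le\delta,\qquad\|c\|_2^2\le\delta.$$

The proof is given in Appendix A. We call $\mathbf e_i-c$ a *spike at $i$*. Its squared norm lies in $[1-2\delta,1+3\delta]$.

Fix integers $L>k\ge0$, a number $0<\delta\le\frac13$, and $m\ge12L/\delta$. Suppose that $X$ contains $m$ disjoint *cells* of equal measure $\beta$. A vector in $\mathbb R^m$ is regarded as a function that is constant on the cells and zero outside them. Conversely, inside $\langle\cdot,\cdot\rangle$ a function stands for its vector of cell averages.

**PROPOSITION 5.2.** *Fix a deterministic method with $k$ calls, its data $z,\alpha,f$, a unit vector $y_0\in Y$, and $\eta>0$. Then one can extend $y_0$ to an orthonormal family $y_0,\dots,y_{L-1}$ and find vectors $\phi_j,\chi_j\in\mathbb R^m$, $1\le j\le L$, with the following properties.*

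*(i) Each $\phi_j=\mathbf e_{i_j}-c_j$ is a spike. For $j\le k$, $\chi_j=\theta_j(\mathbf e_{i_j'}-c_j')$ is a spike times a factor $\theta_j\in[0,1]$. For $j>k$, $\chi_j=0$. All spike positions are distinct. The vectors are orthogonal to each other and to $\mathbf 1$.*

*(ii) $\|\sum_jc_j\|_\infty\le2\delta$ and $\|\sum_{j\le k}\theta_jc_j'\|_\infty\le2\delta$.*

*(iii) Define*

$$\psi_0=\phi_1-\chi_1,\qquad\psi_j=(\phi_{j+1}-\chi_{j+1})-(\phi_j+\chi_j)\quad(1\le j<L),$$

$$Su=\eta\beta\sum_{j=0}^{L-1}\langle\psi_j,u\rangle y_j,\qquad\text{so that}\qquad S^*\xi=\eta\sum_{j=0}^{L-1}(\xi,y_j)\psi_j. \tag{5.1}$$

*When the method is run on $S$, its output satisfies $\langle\phi_j,\hat u\rangle=0$ for all $j>k$.*

*Proof.* We construct the vectors in steps $j=1,\dots,L$ while the method runs.

*Supply of spikes.* At the start of a step, let $Z$ and $Z'$ be the two sums in (ii), taken over the earlier steps. We maintain

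$$\|Z\|_\infty,\|Z'\|_\infty\le2\delta,\qquad\|Z\|_2^2,\|Z'\|_2^2\le3(j-1)\delta. \tag{5.2}$$

Let $I$ be the set of unused positions at which $|Z|\le\delta$ and $|Z'|\le\delta$. By (5.2),

$$|I|\ge m-2L-6L/\delta>5L/\delta.$$

Lemma 5.1 therefore provides a spike $\mathbf e_i-c$ supported in $I$ and orthogonal to any $5L$ prescribed vectors. We always include $\mathbf 1$ and all earlier spikes among these.

The new spike vanishes at the earlier positions and is orthogonal to the earlier spikes. Hence it is orthogonal to $Z$ and $Z'$. Thus $\langle c,Z\rangle=Z_i\le\delta$, and likewise for $Z'$. Adding $\theta c$ with $0\le\theta\le1$ to either sum increases its squared norm by at most $3\delta$. Only entries of modulus at most $\delta$ change, and they change by at most $\delta$. Each step adds at most one term to each sum, so (5.2) persists. This will give (i) and (ii).

*Steps $j\le k$.* Let $(w^j,v^j,\zeta^j)$ be the $j$th call, and let $u^1,\dots,u^{j-1}$ be the controls returned so far. Choose two spikes in succession that are also orthogonal to

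$$v^j,\qquad u^1,\dots,u^{j-1},\qquad w^j\phi_i,\ w^j\chi_i\quad(i<j).$$

Fewer than $5L$ conditions are imposed in total. Name the spikes $\phi_j$ and $\tilde\chi_j$ so that

$$\langle\phi_j,w^j\phi_j\rangle\le\langle\tilde\chi_j,w^j\tilde\chi_j\rangle.$$

Choose $\theta_j\in[0,1]$ such that $\chi_j=\theta_j\tilde\chi_j$ gives equality. Then

$$\langle\phi_j+\chi_j,\ w^j(\phi_j-\chi_j)\rangle=0. \tag{5.3}$$

The vectors $\psi_0,\dots,\psi_{j-1}$ are now defined. Answer the call with the solution $(u^j,\xi^j,p^j)$ of (2.3) for the operator $S_j$ that consists of the terms $0,\dots,j-1$ in (5.1). Then choose a unit vector $y_j$ orthogonal to $y_0,\dots,y_{j-1}$ and $\zeta^1,\dots,\zeta^j$.

*Steps $j>k$.* The method has produced $\hat u$. Choose one spike $\phi_j$ that is also orthogonal to $u^1,\dots,u^k$ and $\hat u$. Choose the remaining $y_j$ orthogonal to all $\zeta^i$.

*Consistency.* It remains to show that the answers are correct for the final operator $S$. For the $j$th call it suffices that

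$$(\xi^j,y_i)=0\quad\text{and}\quad\langle\psi_i,u^j\rangle=0\qquad\text{for }i\ge j.$$

The first relation holds because $\xi^j\in\zeta^j+\operatorname{span}\{y_0,\dots,y_{j-1}\}$.

For the second, $\psi_i$ is a combination of $\phi_j+\chi_j$ and vectors from later steps. The later vectors are orthogonal to $u^j$ by construction. Furthermore, $u^j=v^j+w^jp^j$, where $p^j$ is a combination of $\phi_j-\chi_j$ and vectors from earlier steps. The conditions imposed in step $j$, together with (5.3), give $\langle\phi_j+\chi_j,u^j\rangle=0$. □

We record two consequences. First, for $x_0,\dots,x_{L-1}\in\mathbb R$ and $x_L=0$, orthogonality gives

$$\Big\|\sum_{j=0}^{L-1}x_j\psi_j\Big\|_2^2=\sum_{j=1}^L\Big[(x_{j-1}-x_j)^2\|\phi_j\|_2^2+(x_{j-1}+x_j)^2\|\chi_j\|_2^2\Big]\le4(1+3\delta)\sum_jx_j^2. \tag{5.4}$$

Second, take $z=\eta\beta y_0$ and use the variable $V=u+1\in[0,2]$. Since $\psi_j\perp\mathbf 1$,

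$$\frac12|Su-z|^2=\frac{(\eta\beta)^2}2\sum_{j=0}^{L-1}\rho_j^2,\qquad\rho_0=\langle\psi_0,V\rangle-1,\qquad\rho_j=\langle\psi_j,V\rangle\quad(j\ge1). \tag{5.5}$$

**THEOREM 5.3.** *There is an absolute constant $c_1>0$ with the following property. Let $k\ge0$, let $12000(k+1)^2\le l\le\infty$, and let $\alpha$ be a constant with $0\le\alpha\le c_1(k+1)^{-4}$. For every deterministic method with $k$ calls on $X_l$, there are a vector $z$, a constant $f$, and an operator $S$ of rank at most $k+1$ satisfying (2.2), such that*

$$J(\hat u)-J^*\ge c_1(k+1)^{-5}.$$

*Proof.* Take $L=k+1$, $\delta=1/(1000L)$, $m=12000L^2$ and $\eta=\frac13$. The space $X_l$ contains $m$ cells of equal measure $\beta\ge1/(2m)$. Put

$$z=\eta\beta y_0,\qquad f=-\alpha-4\eta^2\beta\delta/L,$$

and apply Proposition 5.2. Since the maximum norm is bounded by the Euclidean norm, (5.4) implies (2.2). Up to an additive constant, $J/(\eta\beta)^2$ equals

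$$\tilde J(V)=\frac12\sum_j\rho_j^2+\frac{4\delta}{L\beta}\int V+\frac{9\alpha}{2\beta^2}\int V^2.$$

Consider first the output $\hat V=\hat u+1\ge0$. We have

$$\sum_j\psi_j=\phi_L-2\sum_j\chi_j.$$

By (i) and (ii), every entry of $-\sum\chi_j$ is at most $2\delta$. By (i) and (iii), $\langle\phi_L,\hat V\rangle=0$. Therefore

$$\sum_j\rho_j\le-1+\frac{4\delta}\beta\int\hat V.$$

The Cauchy–Schwarz inequality and $x^2\ge-2x-1$ yield

$$\frac12\sum_j\rho_j^2\ge\frac1{2L}\Big(1-\frac{8\delta}\beta\int\hat V\Big).$$

Hence $\tilde J(\hat V)\ge1/(2L)$.

Now consider $V=\sum_j\phi_j+2\delta\mathbf 1$. By (ii), $0\le V\le1+4\delta$, so $V$ is feasible. Orthogonality gives

$$\rho_0=\|\phi_1\|_2^2-1,\qquad\rho_j=\|\phi_{j+1}\|_2^2-\|\phi_j\|_2^2,$$

so $|\rho_j|\le5\delta$. Moreover $\langle\mathbf 1,V\rangle=2\delta m=24L$, and thus $\|V\|_2^2\le48L$. Consequently

$$\tilde J(V)\le\frac{25}2\delta^2L+96\delta+\frac{216\alpha L}\beta\le\frac1{4L}\qquad\text{if }\alpha\le\frac\beta{1440L^2}.$$

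For such $\alpha$ we conclude that $J(\hat u)-J^*\ge\beta^2/(36L)$. The theorem follows from $\beta\ge1/(24000L^2)$. □

Without weights, the classical chain of [17] gives a larger error.

**PROPOSITION 5.4.** *For every deterministic method on $X_\infty$ with $k$ calls, all having $w=0$, there is a problem (2.1), (2.2) with $\alpha=f=0$ and $J(\hat u)-J^*\ge\frac18(k+1)^{-3}$.*

*Proof.* Divide $[0,1]$ into $L=k+1$ equal intervals and put $z=y_0/(2L)$. For finitely many integrable functions on an interval, there is a $\pm1$-valued function orthogonal to all of them [14].

After the $j$th call, choose such a function $\phi_j$ on the $j$th interval, orthogonal to $v^1,\dots,v^j$. Choose $\phi_L$ orthogonal to $v^1,\dots,v^k$ and $\hat u$. Extend these functions by zero, set $\phi_0=0$, and choose the $y_j$ as in Proposition 5.2. Define

$$Su=\frac12\sum_{j=0}^{L-1}y_j\int(\phi_{j+1}-\phi_j)u.$$

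This operator satisfies (2.2). As before, the answer to the $j$th call involves only the terms $0,\dots,j-1$, so the construction is consistent.

The feasible control $\sum\phi_j$ has objective value zero. The $L$ coordinates of $S\hat u-z$ sum to $-1/(2L)$. Hence $J(\hat u)\ge1/(8L^3)$. □

## 6. The finite-dimensional problem

For $l\le\infty$, let $N(\varepsilon,l)$ be the least $k$ for which some deterministic method with $k$ calls guarantees $J(\hat u)-J^*\le\varepsilon$ on all problems (2.1), (2.2) with $X=X_l$ and $Y=\ell^2$.

**THEOREM 6.1.** *The bounds (1.3) hold for all $0<\varepsilon\le\frac12$ and $1\le l\le\infty$.*

*Proof.* Let $k=N(\varepsilon,l)$. By Theorem 5.3, either $12000(k+1)^2>l$ or $c_1(k+1)^{-5}\le\varepsilon$. This is the lower bound. The first upper bound is Theorem 4.5.

The second upper bound is classical path following [18] for

$$\Theta_\mu(u)=\frac l\mu J(u)+\sum_{i=1}^lB(u_i).$$

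We use the following result for convex quadratic $J$. If the Newton decrement of $\Theta_\mu$ is at most $1/10$, then this property is restored by one Newton step after $\mu$ is divided by $1+1/(10\sqrt l)$. Every point with this property satisfies $J(u)-J^*\le K\mu$.

A Newton step is one call, with

$$w=(\alpha+\mu B''(u))^{-1},\qquad v=u-w\,(h'(u)+\mu B'(u)),\qquad\zeta=z.$$

To start, take $\mu=10\sqrt l$ and solve $h'(u)+\mu B'(u)=S^*z$ pointwise. The Euclidean gradient of $\Theta_\mu$ at this point is $S^*Su/\mu$, whose entries have modulus at most $1/\mu$. The Hessian is at least the identity, so the decrement is at most $1/10$. Thus $K\sqrt l\log(l/\varepsilon)$ calls suffice. □

The two regimes meet near $\varepsilon=l^{-5/2}$. For coarser tolerances the optimal count is independent of the mesh, up to the logarithmic factor. For finer tolerances, and in particular for termination at the exact solution, every deterministic method needs at least of order $\sqrt l$ calls on some problem of the class.

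**REMARK 6.2.** For finite $l$, the hard problems can be written with the state equation (1.1b). Use controls that are constant on $l$ parts of $\Gamma_1$ of equal measure. The operator $S_0$ is injective on this finite-dimensional space. Hence every $S$ in Theorem 5.3 factors as $OS_0$, with a bounded observation operator $O:L^2(\Omega)\to Y$ of finite rank. We claim no lower bound for the special observation $O=I$ in (1.1a).

## 7. Operators without smoothing

We now replace (2.2) by $\|S\|\le C$, where the norm is taken from $L^2(X)$ to $Y$. Let $\alpha>0$ be constant, and put

$$\kappa=1+\frac{C^2}\alpha,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The minimizer is $u^*$, and $\|\cdot\|$ is the $L^2(X)$ norm. Errors are measured relative to the lower bound $u^0\equiv-1$, which is one of the starting controls in [10].

**THEOREM 7.1.** *Let $X=X_\infty$, $Y=\ell^2$, $C>0$ and $k\ge1$.*

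*(a) For every deterministic method with $k$ calls and every $\vartheta<1$, there is a problem with $\|S\|\le C$, $S$ of finite rank, and $u^*\ne u^0$, such that*

$$\|\hat u-u^*\|\ge\vartheta\,q^k\|u^0-u^*\|.$$

*(b) One deterministic method with $k$ calls achieves $\|\hat u-u^*\|\le(1+\sqrt\kappa)\,q^k\|u^0-u^*\|$ on all problems with $\|S\|\le C$.*

*Proof.* (a) Apply Proposition 5.2 with

$$\beta=1/m,\qquad4(1+3\delta)\eta^2\beta=C^2,\qquad z=\eta\beta y_0,\qquad f=-\alpha.$$

By (5.4), $\|S\|\le C$. The minimizer $V^*=u^*+1$ is constant on the cells. By (5.5), it minimizes

$$\frac12\sum_j\rho_j^2+\frac{2(1+3\delta)}{\kappa-1}\|V\|_2^2\quad\text{over }[0,2]^m. \tag{7.1}$$

First replace $\delta$ and all $c_j,c_j'$ in (7.1) by zero. We claim that the resulting problem has the minimizer

$$V^\circ=\sum_{j=1}^Lx_j\mathbf e_{i_j},\qquad x_j=\frac{q^j+q^{2L+1-j}}{1+q^{2L+1}}.$$

Indeed, $x_0=1$, $x_{L+1}=x_L$ and $q+q^{-1}=2+4/(\kappa-1)$. Hence the gradient vanishes at the positions $i_j$. At $i_j'$ it equals $-\theta_j(\rho_{j-1}+\rho_j)$, which is nonnegative because $\rho_j=x_{j+1}-x_j<0$. It vanishes at all other positions. These are the optimality conditions.

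For fixed $L$ and $\kappa$, the gradients of the two problems at $V^\circ$ differ by $O(\sqrt\delta)$ in the Euclidean norm, uniformly in $m$. Strong convexity gives $\|V^*-V^\circ\|_2=O(\sqrt\delta)$. By Proposition 5.2(iii) and Bessel's inequality,

$$\frac{\|\hat u-u^*\|^2}{\|u^0-u^*\|^2}\ge\frac1{\|V^*\|_2^2}\sum_{j>k}\frac{\langle\phi_j,V^*\rangle^2}{\|\phi_j\|_2^2}=\frac{\sum_{j=k+1}^Lx_j^2}{\sum_{j=1}^Lx_j^2}+O(\sqrt\delta).$$

The last quotient tends to $q^{2k}$ as $L\to\infty$. Choose $L$ large and then $\delta$ small.

(b) This is the known rate of Peaceman–Rachford splitting [9]; we include the short argument. Put $T=S^*S+\alpha I$, $\sigma=\alpha\sqrt\kappa$, and

$$\lambda(u)=S^*z+f-Tu,\qquad\mathcal M(u)=u+\sigma^{-1}\lambda(u).$$

Optimality means $u^*=\pi(\mathcal M(u^*))$. One call gives $\lambda(u^0)$. Each further call, with $w=1/(\alpha+\sigma)$, solves

$$u^{n+1}-\sigma^{-1}\lambda(u^{n+1})=(2\pi-I)(\mathcal M(u^n)).$$

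The map $2\pi-I$ is nonexpansive, and the spectrum of $T$ lies in $[\alpha,\kappa\alpha]$. The errors $e^n=u^n-u^*$ therefore satisfy

$$\|(I+T/\sigma)e^{n+1}\|\le\|(I-T/\sigma)e^n\|\le q\,\|(I+T/\sigma)e^n\|.$$

The output $\hat u=\pi(\mathcal M(u^{k-1}))$ has error at most $\|(I-T/\sigma)e^{k-1}\|\le q^k(1+\sqrt\kappa)\|e^0\|$. □

## 8. Conclusion

We have compared all deterministic ways of choosing weighted state–adjoint systems for problems with two-sided control bounds. With only an $L^2$ bound on the operator, no rule for predicting active sets improves the worst-case linear rate of a fixed splitting. With an $L^\infty$ bound on the adjoint, the optimal mesh-independent error after $k$ systems is $k^{-5}$ up to a factor $\log^2k$, while gradient methods cannot improve on $k^{-3}$. Smoothing of the adjoint, known as the source of local superlinear convergence, thus also yields a global advantage for Newton-type steps.

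The logarithmic gaps, the exponents for adjoints mapping into $L^r$ with $2<r<\infty$, and the complexity of randomized methods remain open. The constants in Algorithm PD were chosen to keep the proofs short, and we have not tested it numerically.

## Appendix A

*Proof of Lemma 5.1.* The case $W=\{0\}$ is trivial. Otherwise let $d=\dim W$, and let $a_j\in\mathbb R^d$, $j\in I$, be the rows of a matrix whose columns form a basis of $W$. Following the idea of [7], we lower the weights of influential rows.

For $\epsilon>0$, minimize

$$\log\det D-\delta\sum_j\log\omega_j,\qquad D=\epsilon\,\mathrm{Id}+\sum_j\omega_ja_ja_j^T,$$

over $\omega\in(0,1]^I$. A minimizer exists because the function tends to infinity when some $\omega_j$ tends to zero. Its optimality conditions are

$$\omega_j\,a_j^TD^{-1}a_j\le\delta,\qquad\text{with equality if }\omega_j<1.$$

The left-hand sides sum to at most $d<\delta|I|$. Hence $\omega_i=1$ for some $i$.

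Put $c_j=\omega_ja_j^TD^{-1}a_i$. The Cauchy–Schwarz inequality gives $|c_j|\le\delta$. Moreover,

$$\|c\|_2^2\le\sum_j\omega_j(a_j^TD^{-1}a_i)^2\le a_i^TD^{-1}a_i\le\delta.$$

Finally,

$$\Big\|a_i-\sum_jc_ja_j\Big\|_2^2=\|\epsilon D^{-1}a_i\|_2^2\le\epsilon\delta.$$

Let $\epsilon\to0$ along a sequence on which $i$ is fixed and $c$ converges. In the limit $a_i=\sum_jc_ja_j$, which means $\mathbf e_i-c\perp W$. □

## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, Proc. STOC, 2022

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2**, 183–202 (2009)

[3] M. Bergounioux, K. Ito, and K. Kunisch, *Primal-dual strategy for constrained optimal control problems*, SIAM J. Control Optim. **37**, 1176–1194 (1999)

[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, Proc. NeurIPS, 2020

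[5] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, *Improved second-order bounds for prediction with expert advice*, Mach. Learn. **66**, 321–352 (2007)

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, Proc. STOC, 2011

[7] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, Proc. ITCS, 2015

[8] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. **113**, 1–14 (2008)

[9] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control **62**, 532–544 (2017)

[10] M. Hintermüller, *A primal-dual active set algorithm for bilaterally control constrained optimal control problems*, Quart. Appl. Math. **61**, 131–160 (2003)

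[11] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. **13**, 865–888 (2002)

[12] M. Hintermüller and M. Ulbrich, *A mesh-independence result for semismooth Newton methods*, Math. Program. **101**, 151–184 (2004)

[13] M. Hinze and M. Vierling, *The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization*, Optim. Methods Softw. **27**, 933–950 (2012)

[14] C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. **16**, 665–670 (1965)

[15] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, Proc. FOCS, 2014

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004

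[18] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994

[19] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622 (2026)

[20] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B **23**, 68–74 (1977)

[21] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res. **62**, 233–252 (1996)

[22] G. M. Troianiello, *Elliptic Differential Equations and Obstacle Problems*, Plenum Press, 1987

[23] M. Ulbrich and S. Ulbrich, *Primal-dual interior-point methods for PDE-constrained optimization*, Math. Program. **117**, 435–485 (2009)

[24] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612 (2025)

[25] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proc. NeurIPS, 2016
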